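# Error Bars for Random Forests: A Logarithmic Bias in the Jackknife and the Infinitesimal Jackknife

Claude

*Autonomous unpublished manuscript*

**Abstract.** The jackknife and the infinitesimal jackknife (IJ) are used to compare random forests grown with different numbers $m$ of candidate splitting variables. We ask whether the bias of these variance estimates itself depends on $m$, and show that it can grow without bound. For bootstrapped Gini forests of depth $o(\log n)$, trained on polynomially many redundant features, the prediction is asymptotically normal, yet both estimates are asymptotic to $\frac49\log m$ times its variance. A correction computed from the same bootstrap replicates restores nominal coverage in this setting. We also show that logarithmic inflation of the jackknife is the worst possible order for any bounded base learner, and we give test points at which the intervals have coverage tending to zero.

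## 1. Introduction

A random forest (Breiman, 2001) averages trees grown on bootstrap samples, choosing each split among $m$ randomly drawn features. Wager, Hastie and Efron (2014), henceforth WHE, attach standard errors to its predictions using the jackknife-after-bootstrap and the IJ (Efron, 1992, 2014). In their spam and housing examples they vary $m$, and they read changes in the error bars as changes in the stability of the forest.

This reading assumes that the estimates are equally well calibrated at every $m$. Are they?

The available heuristics are reassuring. WHE argue that the IJ targets the first-order term $V_1$ of the ANOVA decomposition of the variance, while the jackknife overcounts the higher-order terms. The two estimates should then bracket the truth, and their agreement should indicate that both are accurate.

We show that this picture can fail for the ordinary random forest algorithm. In a simple classification model with many equally informative features, the two estimates agree with each other, concentrate around their means, and are both too large by the factor $\frac49\log m$. Moving from the default $m=\sqrt p$ to bagged trees, where $m=p$, doubles this factor.

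The cause is the competition for the root split. It makes the forest very nonlinear as a function of the observations. As a function of the *features*, however, the forest is asymptotically additive, and this makes an exact analysis possible.

Section 2 states the results. Section 3 reduces the forest to a sum over features, and Section 4 derives the sampling behavior of the estimates. Section 5 treats worst cases.

### 1.1 Related Work

Normal limits for subsampled forests are due to Mentch and Hooker (2016) and Wager and Athey (2018). Consistency of the IJ and the jackknife has been proved when the Hájek projection dominates (Wager and Athey, 2018; Peng, Mentch and Stefanski, 2021; Juergens, 2025). Peng et al. also show that the IJ is off by a constant factor for the bagged maximum. Zhou, Mentch and Hooker (2021) and Xu, Zhu and Shao (2022) document and reduce bias for forests, and El Karoui and Purdom (2018) find constant-factor inflation of the jackknife in high-dimensional regression. We know of no earlier proof of unbounded inflation for a random forest, nor of a normal limit for a bootstrapped, label-adaptive forest with a negligible Hájek projection.

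Several ideas come from probability theory. Logarithmic slack in the Efron–Stein inequality is known as superconcentration (Talagrand, 1994; Chatterjee, 2014). Our variance exponent is the known one for the stability of the argmax of correlated Gaussian vectors (see Khot et al., 2007). Lemma 7 uses the argument behind the level-one inequality (Talagrand, 1996), and Proposition 3 reflects the phase transition for sums of random exponentials (Ben Arous, Bogachev and Molchanov, 2005). Our correction is modeled on second-order lower bounds for variances (Houdré, 1997; Schulte and Trapp, 2024).

## 2. The Variance Estimates and Their Bias

Let $N=(N_1,\dots,N_n)$ be the multinomial bootstrap counts, with expectation $\mathbb E_*$. Let $t(N)$ be the prediction of a tree at a test point $x$, averaged over its auxiliary randomness. The forest is $\hat\theta=\mathbb E_*t$, and its sampling variance is $V=\operatorname{Var}\hat\theta$. We take infinitely many trees throughout, so there is no Monte Carlo error.

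**Basic estimates.** For a function $h$ of the data and of $N$, define

$$(\nabla h)_i=\operatorname{Cov}_*[N_i,h],\qquad (\Delta h)_i=\mathbb E_*h-\mathbb E_*[h\mid N_i=0],$$

$$(\nabla^2h)_{ik}=\operatorname{Cov}_*[(N_i-1)(N_k-1),\,h]\;1\{i\ne k\}.$$

With Euclidean norms, the two estimates of WHE and our corrected version are

$$\hat V_{IJ}=\|\nabla t\|^2,\qquad \hat V_J=\frac{n-1}{n}\|\Delta t\|^2,\qquad \hat V_{C}=\frac{\hat V_{IJ}^2}{\hat V_{IJ}+\|\nabla^2t\|^2}.$$

The correction uses no knowledge of $m$ or of the data distribution. It is equivalent to the IJ whenever $\|\nabla^2t\|^2=o_P(\hat V_{IJ})$.

**A forest with redundant features.** The labels $y_i$ are uniform on $\{\pm1\}$, and the features are $X_{ij}=y_i\xi_{ij}$ for $j\le p$. The signs $\xi_{ij}$ have a fixed mean $r\in(0,1)$, and all the $y_i$ and $\xi_{ij}$ are independent.

Each tree has depth $D$. At each node it draws $m$ of the $p$ features uniformly. Among those not yet used on the current path, it splits on the one with the largest decrease in Gini impurity, breaking ties by independent random priorities. Each leaf casts a $\pm1$ majority vote. For definiteness, degenerate splits have decrease zero, and empty or tied leaves vote $+1$. For a fixed $\kappa>0$, we assume

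$$n^{\kappa}\le m\le p\le n^{1/\kappa},\qquad D\text{ odd},\qquad D=o(\log n).\tag{1}$$

For a test point $x\in\{\pm1\}^p$, let $\bar x$ be the mean of its coordinates. With $G$ standard normal, set

$$\tau=\binom{D-1}{(D-1)/2}\Big(\frac{1-\bar x^2}{4}\Big)^{(D-1)/2},\qquad g(z)=\mathbb E\,\Phi\Big(\frac{z+G}{\sqrt2}\Big)^{m-1},\qquad \Lambda=\mathbb E\,g(G)^2 .$$

**Theorem 1.** *Assume (1), and let the test points be nonrandom with $|\bar x|\le1-\kappa$. As $n\to\infty$:*

*(a) The variance satisfies*
$$V\sim\tau^2(1-\bar x^2)\,\frac{m^2\Lambda}{p}=\frac{m^{2/3+o(1)}}{p}.$$
*Moreover $(\hat\theta-\mathbb E\hat\theta)/\sqrt V\Rightarrow\mathcal N(0,1)$, while $V_1/V\to0$.*

*(b) In $L^1$, and hence in probability,*
$$\frac{\hat V_{IJ}}{V\log m}\to\frac49\qquad\text{and}\qquad\frac{\hat V_{J}}{V\log m}\to\frac49 .$$

*(c) $\hat V_C/V\to1$ in probability. Thus $\hat\theta\pm z_{\alpha/2}\hat V_C^{1/2}$ covers $\mathbb E\hat\theta$ with probability tending to $1-\alpha$.*

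A test point drawn from the model has $|\bar x|\to r$, so the theorem covers typical test points. The usual intervals are too wide by the factor $\frac23\sqrt{\log m}$, whatever the signal strength and the depth. Averaging the two estimates does not help.

**Where the constant comes from.** The following heuristic guides the proof. Let $Z_j$ be the standardized score of feature $j$ on the training data. Its bootstrap score is about $Z_j+G$, and it needs about $2\sqrt{\log m}$ to beat its competitors. A feature with $Z_j=b\sqrt{\log m}$ occurs with probability about $m^{-b^2/2}$ and wins with probability about $m^{-(2-b)^2/2}$.

The variance is therefore carried by the features that minimize $b^2/2+(2-b)^2$, namely those with $b=4/3$. They win only when resampling raises their score by $\frac23\sqrt{\log m}$. Both jackknives multiply their contribution by the square of this amount.

**Worst-case behavior.** Bagging prevents inflation of larger order. Write $\hat\theta_{(-i)}=\mathbb E_*[t\mid N_i=0]$, and let $\hat\theta_{(\cdot)}$ be the average of these values.

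**Proposition 2.** *Take any base learner with values in $[-1,1]$, any i.i.d. data, and $n\ge20$. If $V'=\operatorname{Var}\hat\theta_{(-1)}>0$, then*
$$V'\le\mathbb E\sum_i\big(\hat\theta_{(-i)}-\hat\theta_{(\cdot)}\big)^2\le V'\Big(7+\frac52\log\frac1{V'}\Big).$$

The lower bound is that of Efron and Stein (1981). For $m=p$, Theorem 1 gives the inflation factor $(\frac43+o(1))\log(1/V)$. Bagged trees thus come within a factor of two of the upper bound.

Upward bias does not make the intervals safe at every test point.

**Proposition 3.** *Assume (1) with $D=1$. Let $x$ have exactly $k$ negative coordinates, where $1\le k\le m^{\gamma}$ for a fixed $\gamma<1/2$. Then*
$$(\hat V_{IJ}+\hat V_J)\big/(\hat\theta-\mathbb E\hat\theta)^2\to0$$
*in probability. Gaussian intervals of any fixed level, based on any of the three estimates, therefore have coverage tending to zero.*

## 3. Reducing the Forest to a Sum over Features

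Write

$$\lambda=\log m,\qquad a=\tfrac23\sqrt\lambda,\qquad d_j=x_j-\bar x,\qquad \eta_{ij}=\frac{\xi_{ij}-r}{\sqrt{1-r^2}},\qquad Z_j=\frac1{\sqrt n}\sum_i\eta_{ij}.$$

"Column $j$" means $(\xi_{ij})_{i\le n}$. A quantity is *negligible* if its expected absolute value is $O(n^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All negligible quantities below are polynomially bounded, so their positive powers are negligible too. The constants $c,C>0$ may change from line to line.

### 3.1 Coupled Bootstrap Samples

Fix $s\in(0,1/4)$. Take independent pairs $(N_i,N_i')$ of Poisson(1) variables, where each pair is equal with probability $s$ and independent otherwise. Let $\mathbb P_s$ be their law conditioned on $\sum N_i=\sum N_i'=n$, together with independent training data.

The functions

$$\chi_1(k)=k-1,\qquad \chi_2(k)=\frac{1-e\,1\{k=0\}-\chi_1(k)}{\sqrt{e-2}}$$

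are centered and orthonormal under Poisson(1). Let $w=e^{-1}(1-1/n)^{-n}=1+O(1/n)$. Directly from the definitions, for $i\neq k$,

$$\begin{aligned}(\nabla h)_i&=\mathbb E_*[h\,\chi_1(N_i)],\\ (\Delta h)_i&=w\,\mathbb E_*\big[h\,(\chi_1+\sqrt{e-2}\,\chi_2)(N_i)\big]+(1-w)\,\mathbb E_*h,\\ (\nabla^2h)_{ik}&=\mathbb E_*[h\,\chi_1(N_i)\chi_1(N_k)]+n^{-1}\mathbb E_*h .\end{aligned}\tag{2}$$

A single cross moment controls all of these quantities.

**Lemma 4.** *For bounded $h$ and large $n$,*
$$\mathbb E\big[(\mathbb E_*h)^2+\|\nabla h\|^2+\|\Delta h\|^2+\|\nabla^2h\|^2\big]\le Cs^{-2}\,\mathbb E_s[h(N)h(N')].$$

*Proof.* Fix the data and work under the unconditioned Poisson law. Put $q=\mathbb P(\sum N_i=n)\asymp n^{-1/2}$ and $\tilde h=h\,1\{\sum N_i=n\}/q$. Then $\mathbb E[\tilde h\phi]=\mathbb E_*[h\phi]$ for every $\phi$.

The ANOVA decomposition of $\tilde h$ gives $\mathbb E[\tilde h(N)\tilde h(N')]=\sum_Is^{|I|}\mathbb E\tilde h_I^2$. By Bessel's inequality, this is at least

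$$(\mathbb E_*h)^2+s\sum_{i}\sum_{l=1,2}\mathbb E_*[h\chi_l(N_i)]^2+s^2\sum_{i<k}\mathbb E_*[h\chi_1(N_i)\chi_1(N_k)]^2 .$$

By (2), it remains to show that both totals equal $n$ with probability $O(q^2)$. Outside an exponentially unlikely event, at least $n/2$ of the pairs are independent. Given these indices and $N$, the total $\sum N_i'$ then takes any given value with probability $O(n^{-1/2})$. ∎

Taking $h=1$ in this proof shows that the conditioning event has probability at least $q^2$. Events that hold w.o.p. under the Poisson law therefore do so under $\mathbb P_s$, and likewise under the bootstrap.

### 3.2 Split Scores

We use Cramér's theorem in the following form (Feller, 1943). Let $S$ be a sum of independent centered variables, each bounded by $b$, with $\operatorname{Var}S=1$. Then $\mathbb P(\pm S>z)/(1-\Phi(z))=1+O(b(1+z^3))$ for $0\le z\le b^{-1/3}$. If $b=O(n^{-2/5})$, the quantile coupling of $S$ with a standard normal $G$ therefore satisfies

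$$|S-G|\le n^{-1/3}\quad\text{w.o.p.}\tag{3}$$

Only the path followed by $x$ matters. Let $j_1,\dots,j_D$ be its splitting features, and identify each node on it with the set $U$ of features used so far. Put

$$\varrho_0=\frac{1+s}2,\qquad \varrho_1=\varrho_0\sqrt{\frac{1+r}2}.$$

**Lemma 5.** *For $|U|\le D$ there are unit vectors $u(U,N)\in\mathbb R^n$, determined by $y$, $N$ and the columns in $U$, with the following properties. Define the score $S_j(U,N)=\sum_iu_i(U,N)\,\eta_{ij}$. Then w.o.p., simultaneously for all $U$, $U'$ and $j\notin U$:*

1. *$\|u(U,N)\|_\infty\le n^{-2/5}$, and the Gini decrease of feature $j$ is $S_j(U,N)+O(n^{-1/3})$, up to an increasing transformation that does not depend on $j$.*
2. *$S_j(\emptyset,N)=(2n)^{-1/2}\sum_iN_i\eta_{ij}+O(n^{-1/3})$.*
3. *$\langle u(U,N),u(U',N')\rangle\le\varrho_0+o(1)$. If $U\ne U'$, the bound improves to $\varrho_1+o(1)$.*
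4. *A leaf $U$ votes $\operatorname{sign}\sum_{j\in U}x_j$.*
5. *For each fixed $\delta\in(0,1)$, every chosen feature has score at least $\sqrt{2(1-\delta)\lambda}$.*

The proof is in Appendix A.

Set $T=\sqrt{2(1-s)\lambda}$ and $\beta_l=2(1-s)/(1+\varrho_l)$. Suppose that fixed unit vectors $u,u'$ have sup norms at most $n^{-2/5}$ and inner product at most $\varrho_l+o(1)$. Bernstein's inequality, applied to the sum of the two scores, gives

$$\mathbb P\Big(\sum_iu_i\eta_{ij}\ge T-1,\ \sum_iu_i'\eta_{ij}\ge T-1\Big)\le m^{-\beta_l+o(1)}.\tag{4}$$

From now on, $s$ is fixed and small enough that

$$\beta_1>4/3\qquad\text{and}\qquad2\beta_0-1>4/3.\tag{5}$$

### 3.3 Projecting onto the Features

Let $\pi_j(N)$ be the probability that feature $j$ wins the root, given that it is a candidate and given $y$, $N$ and column $j$. The other columns are averaged out. Define

$$L(N)=\frac m{p-1}\sum_jd_j\,\pi_j(N).$$

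Let $F(b)=\operatorname{sign}(b_1+\dots+b_D)$. For independent signs $b_\ell$ with mean $\bar x$, put $\mu=\mathbb EF(b)$. Then $\mathbb E[F(b)\mid b_1]=\mu+\tau(b_1-\bar x)$.

**Lemma 6.** *We can write $t-\mu-\tau L=h_0+h_1+\tau h_2$, where $\mathbb E_s[h_l(N)h_l(N')]\le m^{2/3-c}/p$ for $l=0,1,2$ and large $n$.*

*Proof.* Let $h_1$ and $h_2$ be the averages, over the auxiliary randomness, of

$$R=F(x_{j_1},\dots,x_{j_D})-\mu-\tau d_{j_1}\qquad\text{and}\qquad d_{j_1}-L.$$

The remainder $h_0$ is negligible by Lemma 5(4). Grow two trees from $N$ and $N'$ with independent auxiliary randomness, and mark the second with primes.

*Step 1: collisions between the paths.* A collision is a pair $(\ell,\ell')$ with $j_\ell=j'_{\ell'}$. Let $\mathcal C$ be the event that there is a collision other than $(1,1)$.

If a collision occurs at equal nodes $U=U'$, then all earlier features on the two paths collide too. So on $\mathcal C$, either some collision occurs at nodes $U\ne U'$, or both $j_1=j_1'$ and $j_2=j_2'$.

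For the first case, fix $j,\ell,\ell'$. On the event $j_\ell=j'_{\ell'}=j$, the two nodes are those that would be reached if $j$ were struck from the earlier candidate lists. The latter nodes are independent of column $j$ and of the current candidate lists. Feature $j$ must be a candidate twice, and by Lemma 5(5) it must score at least $T$ twice. By (4), the first case has total probability at most $D^2p\,(m/p)^2m^{-\beta_1+o(1)}$.

For the second case, sum over the two features. Apply (4) to the second feature conditionally on the column of the first, and then to the first feature. The probability is at most

$$p^2(m/p)^4m^{-2\beta_0+o(1)}\le(m^2/p)\,m^{1-2\beta_0+o(1)}.$$

By (5), we conclude that $\mathbb P_s(\mathcal C)\le m^{2/3-c}/p$.

*Step 2: the deeper splits.* The columns are exchangeable, so $\mathbb E_s[RR']$ and $\mathbb P_s(\mathcal C)$ are unchanged if the coordinates of $x$ are permuted at random. The two paths query at most $2D$ coordinates. Up to an error $O(D^2/p)$ in total variation, we may treat the queried coordinates as independent signs with mean $\bar x$.

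Condition on the data, the weights and the auxiliary randomness. This determines whether $j_1=j_1'$. Run the first path and then the second. At each collision other than $(1,1)$, substitute a fresh independent sign in the argument of $R'$. This changes $R'$ only on $\mathcal C$.

The two resulting sign vectors are independent, except that they may share their first coordinate. Since $R$ has mean zero given that coordinate, the modified product has mean zero. Hence

$$|\mathbb E_s[RR']|\le C\,\mathbb P_s(\mathcal C)+CD^2/p,$$

which proves the bound for $h_1$.

*Step 3: the root split.* Condition on $y,N,N'$. Exchangeability and $\sum_jd_j=0$ show that $d_{j_1}$ is centered, and that its conditional mean given column $j$ is $d_j(m\pi_j-1)/(p-1)$. Thus $L$ is the Hájek projection of $d_{j_1}$ onto the columns. Writing $P=\mathbb P_s(j_1=j_1')$, orthogonality gives

$$\mathbb E_s[h_2h_2']=\frac{\sum_jd_j^2}{p-1}\Big(P-\frac1p-\frac{m^2\,\mathbb E_s[\pi_1\pi_1']-1}{p-1}\Big).\tag{6}$$

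Now $P$ equals $m^2/p$ times the probability that feature 1 wins both roots, given that it is a candidate at both. Condition further on column 1, its two priorities and the candidate lists. The competitors are then independent. Let $\alpha$, $\alpha'$ and $\alpha''$ be the probabilities that a competitor beats feature 1 in the first tree, in the second, and in both. If $k$ competitors are shared, feature 1 wins twice with probability

$$[(1-\alpha)(1-\alpha')]^{m-1-k}(1-\alpha-\alpha'+\alpha'')^k\le[(1-\alpha)(1-\alpha')]^{m-1}+m\alpha''.$$

The first term on the right has mean $\mathbb E_s[\pi_1\pi_1']$. By Lemma 5(5), we need the bound only when feature 1 scores at least $T$ twice. That event has probability at most $m^{-\beta_0+o(1)}$. On it, Lemma 5(1) and (4) give $\alpha''\le m^{-\beta_0+o(1)}$, up to a negligible error. Therefore

$$P\le\frac{m^2}p\Big(\mathbb E_s[\pi_1\pi_1']+m^{1-2\beta_0+o(1)}\Big).$$

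Substituting into (6) and using (5) completes the proof. ∎

## 4. Sampling Distribution of the Forest and Its Error Bars

### 4.1 The Chance That One Feature Wins

We drop the index $j$ and write $\bar\pi=\mathbb E_*\pi$. Let $M$ be the maximum of $m-1$ independent standard normals, so that $g(z)=\mathbb P(z+G\ge\sqrt2M)$.

We have $\mathbb P(M\le\sqrt{2\lambda})\to1$, while $\mathbb P(M\le\sqrt{2(1-\delta)\lambda})$ is negligible for each $\delta>0$. Hence, uniformly for bounded $b$,

$$g(b\sqrt\lambda)=m^{-(2-b)_+^2/2+o(1)}.\tag{7}$$

Also, $g'(z)=\mathbb E[G\,\Phi((z+G)/\sqrt2)^{m-1}]$, so $|g'|\le g\log n$ up to a negligible error. Shifting the argument of $g$ by $O(n^{-1/3})$ therefore changes it by a factor $1+o(1)$ and a negligible term.

By Lemma 5(2), the root score of our feature is $(Z+G^*)/\sqrt2+O(n^{-1/3})$, where

$$G^*=n^{-1/2}\sum_i(N_i-1)\eta_i .$$

Given the data, $G^*$ is a centered sum over $n$ independent bootstrap draws, and its variance is $1+O(n^{-1/2}\log n)$ w.o.p. Apply (3) to $G^*$ and, conditionally on $y$ and $N$, to the scores of the competitors. This gives

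$$\bar\pi=(1+o(1))\,g(Z)+\text{negligible},\tag{8}$$

with a uniform $o(1)$.

The function $(2-b)_+^2+b^2/2$ has its unique minimum, equal to $4/3$, at $b=4/3$. Define the window $W_\delta=\{|Z-\frac43\sqrt\lambda|\le\delta\sqrt\lambda\}$. From (7), from (3) applied to $Z$, and from $\mathbb Eg(G)=1/m$, we obtain

$$\mathbb Eg(Z)\sim\frac1m,\qquad\mathbb Eg(Z)^2\sim\Lambda=m^{-4/3+o(1)},\qquad\mathbb E[g(Z)^2;W_\delta^c]\le m^{-c(\delta)}\Lambda .\tag{9}$$

### 4.2 The Jackknife of One Feature

Let $\mathbf e=(\eta_i/\sqrt n)_{i\le n}$. Its norm is bounded, and equals $1+o(1)$ w.o.p.

**Lemma 7.** *Each of the following has expected squared norm $o(\Lambda)$:*
$$\bar\pi-g(Z),\qquad a^{-1}\nabla\pi-g(Z)\,\mathbf e,\qquad a^{-1}\Delta\pi-g(Z)\,\mathbf e,\qquad a^{-2}\nabla^2\pi-g(Z)\,\mathbf e^{\otimes2}.$$

*Proof.* The first claim follows from (8) and (9). For the others we work up to negligible errors.

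Divide the observations into four cells $B$ according to $(y_i,\xi_i)$. Each has size at least $cn$ w.o.p. Define $\zeta,\hat e\in\mathbb R^8$ by

$$\zeta_{B,l}=|B|^{-1/2}\sum_{i\in B}\chi_l(N_i),\qquad\hat e_{B,1}=\eta_B\sqrt{|B|/n},\qquad\hat e_{B,2}=0,$$

where $\eta_B$ is the value of $\eta_i$ on $B$. Then $\langle\hat e,\zeta\rangle=G^*$ and $|\hat e|=\|\mathbf e\|$.

The function $\pi(N)$ is invariant under permutations within cells, so we may average the expressions in (2) over each cell or pair of cells. Since $\sum_{i\in B}\chi_1(N_i)^2=O(|B|)$ w.o.p., this gives

$$\begin{aligned}\|\nabla\pi-a\bar\pi\mathbf e\|+\|\Delta\pi-a\bar\pi\mathbf e\|&\le C\,\mathbb E_*\big[\pi\,(1+|\zeta-a\hat e|)\big],\\ \|\nabla^2\pi-a^2\bar\pi\mathbf e^{\otimes2}\|&\le C\,\mathbb E_*\big[\pi\,(1+a|\zeta-a\hat e|+|\zeta-a\hat e|^2)\big].\end{aligned}\tag{10}$$

We next claim that

$$\mathbb E_*e^{\langle v,\zeta\rangle}\le Ce^{|v|^2/2}\qquad\text{for }|v|\le\log n.\tag{11}$$

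Under independent Poisson weights, the logarithm of the moment generating function is $|v|^2/2+O(n^{-1/2}\log^3n)$. Conditioning on the total multiplies the function by $\mathbb P_v(\sum N_i=n)/\mathbb P(\sum N_i=n)$, where $\mathbb P_v$ is the exponentially tilted law.

Under $\mathbb P_v$ the weights are independent, and each takes both of the values 0 and 1 with probability at least $1/4$. Each is thus a fair coin with probability $1/2$. Conditioning on which weights are coins shows that $\mathbb P_v(\sum N_i=n)=O(n^{-1/2})$. This proves (11).

It follows that $|\zeta|\le\log n$ w.o.p. By (8) and (9), the right sides of (10) then contribute $o(\Lambda)$ in mean square on $W_\delta^c$.

On $W_\delta$ we trap $\zeta$ from two sides. By Lemma 5(5), a win requires

$$\langle\hat e,\zeta\rangle=G^*\ge(\tfrac23-3\delta)\sqrt\lambda .$$

On the other hand, (11), a net of the unit sphere in $\mathbb R^8$, and (7) give

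$$\mathbb P_*\big(|\zeta|>(\tfrac23+3\delta)\sqrt\lambda\big)\le m^{-(2/3+3\delta)^2/2+o(1)}\le m^{-c(\delta)}g(Z).$$

When the lower bound on $G^*$ and the upper bound on $|\zeta|$ both hold,

$$|\zeta-a\hat e|^2=|\zeta|^2-2aG^*+a^2|\hat e|^2\le C\delta\lambda .$$

Hence $\mathbb E_*[\pi|\zeta-a\hat e|^2]\le C\delta\lambda\,g(Z)$ on $W_\delta$ for large $n$.

By (10) and the Cauchy–Schwarz inequality, each of the last three expected squared norms in the lemma is at most $(C\delta+o(1))\Lambda$. Let $\delta\to0$. ∎

### 4.3 Proof of Theorem 1

Put $\sigma^2=\tau^2(1-\bar x^2)m^2\Lambda/p$. Since $1\ge\tau\ge e^{-CD}=n^{-o(1)}$, we have $\sigma^2=m^{2/3+o(1)}/p$. Define

$$Y_k=\frac{\tau m}{p-1}\sum_jd_j\,g(Z_j)\,\mathbf e_j^{\otimes k},\qquad k=0,1,2.$$

By Lemmas 4 and 6, replacing $t$ by $\mu+\tau L$ changes $\hat\theta$, $\nabla t$, $\Delta t$ and $\nabla^2t$ by $o(\sigma)$ in $L^2$.

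Given $y$, the errors in Lemma 7 are i.i.d. across features. Their common mean cancels because $\sum_jd_j=0$, and $\sum_jd_j^2=p(1-\bar x^2)$. Consequently each of

$$\hat\theta-\mu-Y_0,\qquad a^{-1}\nabla t-Y_1,\qquad a^{-1}\Delta t-Y_1,\qquad a^{-2}\nabla^2t-Y_2\tag{12}$$

is $o(\sigma)$ in $L^2$.

*The prediction.* The variable $Y_0$ is a centered sum of independent terms, with variance asymptotic to $\sigma^2$ by (9). Take $\delta=1/20$. On $W_\delta$, (7) gives

$$g(Z)^2\le m^{-0.38+o(1)}=o(p\Lambda),\tag{13}$$

because $p\Lambda\ge m^{-1/3-o(1)}$. Together with (9), this is Lindeberg's condition. So $V\sim\sigma^2$ and the normal limit holds.

Each $\xi_{ij}$ is binary, so the first-order ANOVA term of $g(Z_j)$, taken over observations, is $\mathbb E[Zg(Z)]\,Z_j$. By (9), $|\mathbb E[Zg(Z)]|\le m^{-1+o(1)}=o(\sqrt\Lambda)$. Thus $V_1=o(V)$, which completes (a).

*The variance estimates.* Fix $k\in\{1,2\}$. Let $A_j=g(Z_j)\mathbf e_j^{\otimes k}$ and $\tilde A_j=A_j-\mathbb EA_j$, so that $\sum_jd_jA_j=\sum_jd_j\tilde A_j$. By (9), $\mathbb E\|A_1\|^2\sim\Lambda$ and $\|\mathbb EA_1\|^2=o(\Lambda)$. Truncating to $W_\delta$ and using (13), we get

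$$\sum_jd_j^2\|\tilde A_j\|^2\Big/\Big(\Lambda\sum_jd_j^2\Big)\to1\quad\text{in }L^1 .$$

For the cross terms, $|\langle\mathbf e_1,\mathbf e_2\rangle|\le n^{-1/2}\log n$ w.o.p. Hence

$$\mathbb E\Big(\sum_{j\ne l}d_jd_l\langle\tilde A_j,\tilde A_l\rangle\Big)^2\le2\Big(\sum_jd_j^2\Big)^2\mathbb E\langle A_1,A_2\rangle^2=o(p^2\Lambda^2).$$

So $\|Y_k\|^2/\sigma^2\to1$ in $L^1$. By (12), the three ratios

$$\frac{\hat V_{IJ}}{a^2V},\qquad\frac{\hat V_J}{a^2V},\qquad\frac{\|\nabla^2t\|^2}{a^4V}$$

tend to 1 in $L^1$. Since $a^2=\frac49\log m\to\infty$, both (b) and (c) follow. ∎

## 5. Worst-Case Behavior of the Error Bars

### 5.1 How Large Can the Inflation Be?

*Proof of Proposition 2.* Let $V'=\sum_{k\ge1}V_k'$ be the ANOVA decomposition of $\hat\theta_{(-1)}$. Efron and Stein (1981) show that the expectation in the proposition equals $\sum_kkV_k'$. This gives the lower bound.

Condition on the number $K$ of distinct observations in the resample. The conditional bagged predictor is a U-statistic of order $K$ on $n-1$ points, with a kernel bounded by 1. By Hoeffding's variance formula, its $k$th ANOVA term has variance at most $\binom Kk/\binom{n-1}k$.

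The mean of this ratio is the probability that $k$ specified observations all appear in the resample. Jensen's inequality and the negative association of multinomial counts now give

$$V_k'\le\Big(1-\big(1-\tfrac1{n-1}\big)^n\Big)^k\le(2/3)^k\qquad(n\ge20).$$

With $k_0=\lceil\log(1/V')/\log(3/2)\rceil$, it follows that

$$\sum_kkV_k'\le k_0V'+(2/3)^{k_0}\sum_{l\ge1}l\,(2/3)^l\le(k_0+6)V'.$$

Finally, $1/\log(3/2)<5/2$. ∎

**Remark: Centering.** Proposition 2 centers the jackknife at $\hat\theta_{(\cdot)}$, whereas $\hat V_J$ centers it at $\hat\theta$. In the setting of Theorem 1 the two are equivalent. Indeed, the component of $\mathbf e_j$ along the constant unit vector is $Z_j/\sqrt n$, so by (12) the corresponding component of $\Delta t$ is $o(a\sigma)$ in $L^2$. Also $V'\sim V$, since $\mathbb E(\Delta t)_1^2=\mathbb E\|\Delta t\|^2/n=o(V)$.

### 5.2 Intervals That Miss

*Proof of Proposition 3.* Let $K$ be the set of negative coordinates of $x$, and put $\Pi=\mathbb P_*(j_1\in K)$. Up to negligible errors, each stump votes $1-2\cdot1\{j_1\in K\}$, so $\hat\theta=1-2\Pi$. Exchangeability gives $\mathbb E\Pi=k/p$.

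Choose $b\in(0,1)$ with $b^2>2\gamma$. The event $\mathcal E=\{\max_{j\in K}Z_j\le b\sqrt\lambda\}$ has probability tending to one. The estimates of Section 4.1 do not involve $x$. Since $(2-z)^2/2+z^2/2=1+(1-z)^2$, they yield

$$\mathbb E[\Pi;\mathcal E]\le k\,\frac mp\,\mathbb E[\bar\pi;Z\le b\sqrt\lambda]\le\frac kp\,m^{-(1-b)^2+o(1)} .$$

Thus $\Pi\le m^{-c}k/p$ with probability tending to one, and $\hat\theta-\mathbb E\hat\theta=(2+o_P(1))\,k/p$.

For any unit vector $v$ determined by the data, Bernstein's inequality gives $|\sum_iv_i\chi_l(N_i)|\le\log^2n$ w.o.p., for $l=1,2$. Taking $v$ along $\nabla t$ and along $\Delta t$ in (2), we obtain

$$\|\nabla t\|+\|\Delta t\|\le C\,\Pi\log^2n+\text{negligible}=o_P(k/p).$$

The claim follows, and it covers $\hat V_C$ because $\hat V_C\le\hat V_{IJ}$. ∎

## 6. Conclusion

The number of candidate splitting variables affects both the variance of a random forest and the calibration of its error bars. With redundant features, the jackknife and the IJ agree with each other while overstating the variance by the factor $\frac49\log m$. Neither their agreement nor the normality of the prediction reveals the problem. The second-order covariances $\nabla^2t$ do reveal it, and they supply a consistent correction.

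Our limit theorem assumes equally informative binary features, depth $o(\log n)$ and infinitely many trees. It does not cover fully grown trees or unequal signal strengths, and it does not say how many trees the correction requires.

## Appendix A. Linearizing the Gini Criterion

*Proof of Lemma 5.* It suffices to work under the unconditioned Poisson law, where the observations and their weights are independent across $i$. For $\omega=\pm1$, let

$$q_\omega(U)=\mathbb P(y_1=\omega,\ X_{1j}=x_j\text{ for }j\in U).$$

This is $n^{-o(1)}$ when $|U|\le2D$. Write $\sum_{U,\omega}$ for a sum over the observations of class $\omega$ in node $U$, and let $\bar\xi_\omega$ be the $N$-weighted mean of $\xi_{ij}$ over them.

All weights are at most $\log n$ w.o.p., and there are $\exp(o(\log^2n))$ choices of $(U,U',j)$. Put $\epsilon=n^{-9/20}$. Bernstein's inequality shows that w.o.p., for all these choices, $\bar\xi_\omega=r+O(\epsilon)$ and the three ratios

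$$\frac{\sum_{U,\omega}N_i}{nq_\omega(U)},\qquad\frac{\sum_{U,\omega}N_i^2}{2nq_\omega(U)},\qquad\frac{\sum_{U\cup U',\omega}N_iN_i'}{(1+s)\,nq_\omega(U\cup U')}\tag{14}$$

are $1+O(\epsilon)$. The same holds with $N$ and $N'$ interchanged.

*Items 1 and 2.* Let $w_\pm$ be the weighted class shares in the node. The Gini decrease is proportional to the weighted quantity $\operatorname{Cov}(y,X_j)^2/\operatorname{Var}(X_j)$. It is therefore an increasing function of

$$\Gamma=\log(\bar\xi_++\bar\xi_-)-\tfrac12\log\big(1-(w_+\bar\xi_+-w_-\bar\xi_-)^2\big).$$

Near $(r,r)$, the second derivatives of $\Gamma$ are bounded uniformly in $w_\pm$. At $(r,r)$, its two first derivatives sum to at least $1/r$.

The linear Taylor term of $\Gamma$ is a linear form in $(\eta_{ij})_i$. Its coefficients are proportional to $N_i$ within each class of the node and vanish elsewhere. By the Cauchy–Schwarz inequality, the coefficient vector has norm at least $cn^{-1/2}$. Let $u(U,N)$ be its normalization, defined arbitrarily if a class is empty.

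After normalization, the Taylor remainder is $O(\sqrt n\,\epsilon^2)=O(n^{-2/5})$. Also $\|u\|_\infty\le n^{-1/2+o(1)}$ by (14). This proves item 1. At the root, both first derivatives are $1/(2r)+O(\epsilon)$. So $u_i=(1+O(\epsilon))N_i/\sqrt{2n}$, with a factor that depends only on the class, and item 2 follows.

*Item 3.* By (14), the cosine between the two weight vectors within class $\omega$ is

$$(1+o(1))\,\varrho_0\,\frac{q_\omega(U\cup U')}{\sqrt{q_\omega(U)q_\omega(U')}}\le(1+o(1))\,\varrho_0\Big(\frac{1+r}2\Big)^{|U\triangle U'|/2}.$$

The inner product $\langle u,u'\rangle$ is at most the larger of the two class cosines.

*Item 4.* We have $q_+(U)/q_-(U)=\big(\frac{1+r}{1-r}\big)^{\sum_{j\in U}x_j}$, and the exponent is a nonzero integer because $D$ is odd. Now apply (14).

*Item 5.* Fix $U$ and a candidate list, and condition on $y$, $N$ and the columns in $U$. There are at least $m-D$ unused candidates, and their scores are independent. By Cramér's theorem, each exceeds $\sqrt{2(1-\delta)\lambda}+1$ with probability $m^{-1+\delta+o(1)}$. The probability that none does is at most $\exp(-m^{\delta+o(1)})$, which remains negligible after a union bound over $U$. Item 1 transfers the bound to the chosen feature. ∎
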